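# A Direct Proof of Indexability for Age-Optimal Scheduling over Positively Correlated Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle's index policy is a low-complexity way to keep information fresh in an Internet of Things (IoT) system, but it is defined only if the single-device problem is indexable. In this paper, we consider a device that generates status updates at will and sends them over a positively correlated two-state Markov channel, whose state is revealed only by a transmission. The cost is the long-run average of the age of information (AoI) plus a charge per transmission. Wang, Gan, Huang, Zhao, Xu, and Chen stated that this problem is indexable. We give an elementary, self-contained proof under the same assumptions. The proof uses neither discounting nor value iteration. One identity for the difference between the two Q-functions gives the threshold structure of the optimal policy. Applied to two charges, after a suitable rescaling, the same identity gives indexability. Our comparison also accounts for the dependence of the value function on the charge, which the earlier argument omits.

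## I. Introduction

Monitoring and control applications need recent information about remote processes. The age of information (AoI), which is the time since the newest delivered update was generated, measures how well this need is met [2]. When many devices share a few channels, a standard approach is to put a price $W$ on each transmission and to study one device at a time [3]. The single-device problem is called indexable if raising $W$ only enlarges the set of states in which idling is optimal. Each state then has a critical price, its Whittle's index, by which the devices can be ranked.

Wang *et al.* [1] applied this approach to positively correlated Gilbert–Elliott channels that are observed only through transmissions. Their main theorem [1, Theorem 3] states that the average cost sub-problem is indexable. Their argument first establishes monotonicity and concavity of a discounted value function by three value-iteration inductions. A further joint induction, taken from [4], gives a threshold in the belief. The theory of [5] is used to pass to the average cost. Finally, the thresholds at two charges $W_1\le W_2$ are compared.

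This last step is incomplete. In [1, Sec. V-D], the Q-functions at $W_2$ are evaluated with the value function that belongs to $W_1$. Raising the charge also changes the future cost of both actions, and this change has to be controlled.

In this paper, we prove the theorem directly, for all the channel parameters allowed in [1]. The contributions are as follows:

- We write the relative value function as the least expected cost until the next delivery. Its monotonicity in the AoI, its concavity in the belief, and the average cost optimality equation are read off from this formula.
- We obtain the threshold structure in a few lines from one identity, in place of the joint induction in [1], [4].
- We prove indexability by downward induction on the AoI. At each age, we rescale the problem with the smaller charge so that the one term of the wrong sign in this identity cancels.

Section II reviews related work and Section III describes the model. Section IV states the results and gives the short proofs. Section V contains the remaining proofs, and Section VI concludes the paper.

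## II. Related Work

### A. Scheduling for AoI Minimization

For transmission failures that are independent over time, indexability and closed-form indices are known for linear costs [6], for nondecreasing costs [7], and with random packet arrivals [8]. In these models, optimal policies are described by one AoI threshold and can be evaluated explicitly. With channel memory, there is a separate belief threshold for every value of the AoI.

### B. Markov Channel

Liu and Zhao [9] proved indexability for throughput maximization over partially observed two-state channels, where the belief is the whole state. Yao, Bedewy, and Shroff [4] proved the threshold structure in the belief for AoI minimization with one device and a fixed charge. The threshold theorem below is due to [4] and [1], and the indexability statement is due to [1]. Our contribution is the proofs. We know of no other proof of indexability for this model.

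### C. Restless Multi-Armed Bandit

Indexability was introduced by Whittle [3]. General sufficient conditions include partial conservation laws (see [8]), a small discount factor, and an active action that resets the state to a fixed distribution [10]. The last condition fails here, because a failed transmission does not reset the AoI.

We borrow three standard ideas. The first is the reduction of an average cost problem to a first-passage problem [11]. The second is that an infimum of functions affine in the belief is concave [12]. The third is that costs can be rearranged by a potential function without changing the optimal actions [13]. We prove the instances that we need.

## III. System Model

Time is slotted. The channel of a device is a Markov chain on $\{\text{GOOD},\text{BAD}\}$ that stays GOOD with probability $\alpha$ and stays BAD with probability $\beta$. As in [1], we assume throughout that
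$$0<\alpha<1,\qquad 0<\beta<1,\qquad \alpha\ge 1-\beta. \tag{1}$$

In slot $t$, the device either transmits a fresh update ($u(t)=1$) or idles ($u(t)=0$). A transmission succeeds exactly when the channel is GOOD, and its outcome is observed. Idling reveals nothing. The AoI $\delta(t)$ drops to $1$ after a success and otherwise grows by $1$.

Lagrangian relaxation of the bandwidth constraint leads to the following sub-problem for each device, where $\pi$ ranges over all causal policies:
$$\min_\pi\ \limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\Big[\sum_{t=1}^n\big(\delta(t)+Wu(t)\big)\Big]. \tag{2}$$

## IV. Whittle's Index Policy

In this section, we first obtain the optimality equation of (2). We then derive the threshold structure and state the indexability theorem.

### A. Decoupled Sub-problem

Let $\theta$ be the conditional probability that the channel is GOOD in the current slot. It is convenient to use $q=1-\theta$ and to set
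$$a=1-\alpha,\qquad \rho=\alpha+\beta-1\in[0,1),\qquad T(q)=a+\rho q .$$
Note that $T(q)=(1-q)a+q\beta\in[a,\beta]$.

From state $(\delta,q)$, idling leads to $(\delta+1,T(q))$. Transmitting leads to $(\delta+1,\beta)$ with probability $q$ and to $(1,a)$ otherwise. We take the state space to be
$$\mathcal S=\{1,2,\dots\}\times(0,1),$$
which contains the countable state space of [1]. In the proofs we also allow $q=0$ and $q=1$.

Until the next success, every observation is a failure. A deterministic plan for this period is therefore a fixed sequence $(u_0,u_1,\dots)$ of actions. Let $\tau\ge1$ be the number of slots up to and including the first success. We call the sequence a *schedule* if $\mathbb E[\tau^2]<\infty$ from both initial channel states. For example, transmitting in every slot is a schedule. For real $x$, define
$$H(x,q)=\inf_{\text{schedules}}\ \mathbb E_q\Big[\sum_{i=0}^{\tau-1}(x+i+Wu_i)\Big], \tag{3}$$
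where $q$ is the probability that the channel is initially BAD.

**Proposition 1.** *For every real $W$, there is a unique $g$ with $H(1-g,a)=0$, and $g$ is nondecreasing in $W$. Put*
$$c_\delta=\delta-g,\qquad h_\delta(q)=H(c_\delta,q).$$

*(a) The function $h_\delta$ is concave, $h_1(a)=0$, $h_{\delta+1}\ge h_\delta+1$, and $-C\le h_\delta\le C\delta$ for a constant $C$. Moreover,*
$$h_\delta(q)=c_\delta+\min\{h_{\delta+1}(T(q)),\ W+q\,h_{\delta+1}(\beta)\}. \tag{4}$$

*(b) The optimal value of (2) is $g$ from every initial state. It is attained by choosing minimizing actions in (4).*

*(c) The pair $(g,h)$ is the only solution of (4) with $h_1(a)=0$ and bounds of the form in (a). For $0<q<1$, the minimizing actions form a schedule that attains $H(c_\delta,q)$.*

*Proof:* Part (a) is read off from (3), and parts (b) and (c) follow by summing (4) along a trajectory. The details are in Section V-A. ∎

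Equation (4) is the average cost optimality equation. As usual, an action is called *optimal at a state* if it attains the minimum in (4).

### B. Structure of Average Cost Optimal Policy

The Q-function of transmitting minus that of idling, and its positive part, are
$$\Delta_\delta(q)=W+q\,h_{\delta+1}(\beta)-h_{\delta+1}(T(q)),\qquad R_\delta=\max\{\Delta_\delta,0\}.$$
Idling is optimal exactly when $\Delta_\delta(q)\ge0$, and transmitting is optimal exactly when $\Delta_\delta(q)\le0$. At the endpoints,
$$\Delta_\delta(0)=W-h_{\delta+1}(a),\qquad \Delta_\delta(1)=W. \tag{5}$$
We also define
$$v_\delta=h_{\delta+1}(\beta)+\frac{c_\delta}{a},\qquad r_\delta=\frac{c_\delta-\rho c_{\delta+1}}{a}.$$

**Lemma 1.** *For all $\delta\ge1$ and $q\in[0,1]$,*
$$\Delta_\delta(q)\le W-(1-q)h_{\delta+1}(a)\le W-(1-q)\delta, \tag{6}$$
*and*
$$\Delta_\delta(q)=b_\delta\,q-a v_{\delta+1}+R_{\delta+1}(T(q)), \tag{7}$$
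*where the coefficient $b_\delta$ has the two expressions*
$$b_\delta=a v_{\delta+1}+W-R_{\delta+1}(\beta), \tag{8}$$
$$b_\delta=v_\delta-\rho v_{\delta+1}-r_\delta. \tag{9}$$

*Proof:* Concavity gives $h_{\delta+1}(T(q))\ge(1-q)h_{\delta+1}(a)+qh_{\delta+1}(\beta)$. Together with $h_{\delta+1}(a)\ge\delta$, this proves (6). Next, (4) can be written as
$$h_\delta(q)=c_\delta+W+q\,h_{\delta+1}(\beta)-R_\delta(q). \tag{10}$$
Using (10) for $h_{\delta+1}(T(q))$ in the definition of $\Delta_\delta$ gives (7) with $b_\delta=h_{\delta+1}(\beta)-\rho h_{\delta+2}(\beta)$, which is (9). Setting $q=1$ in (7) gives (8). ∎

Call an age $\delta$ *large* if $(1-\beta)\delta>W$. By (6), $\Delta_\delta<0$ and $R_\delta=0$ on $[0,\beta]$ at large ages. Hence (7) shows that $\Delta_\delta$ is affine at large ages, and then that it is continuous and piecewise affine at all ages. The *slopes* of such a function are those of its finitely many pieces.

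**Lemma 2.** *Let $W>0$, and suppose that $\Delta_d(q)\le0$ for some age $d$ and some $q>0$. Then $v_{d+1}>0$, the function $\Delta_\delta$ is increasing for every $\delta\ge d$, and $\Delta_{d+1}(0)<0$.*

*Proof:* By (6), $R_\delta(\beta)<W$ for all $\delta$. By (7) and (8),
$$(1-q)\,a v_{d+1}\ \ge\ q\,\big(W-R_{d+1}(\beta)\big)>0 .$$
Thus $v_{d+1}>0$. Since $v_\delta$ increases with $\delta$, (8) gives $b_\delta>0$ for all $\delta\ge d$. Downward induction from the large ages in (7) now shows that $\Delta_\delta$ is increasing for $\delta\ge d$. Finally, (5) gives $\Delta_{d+1}(0)<\Delta_d(0)\le\Delta_d(q)\le0$. ∎

**Theorem 1.** *Assume (1). If transmitting is optimal at AoI $\delta$ and belief $\theta_1$, then it is optimal at AoI $\delta$ and every belief $\theta_2>\theta_1$.*

*Proof:* For $W>0$, apply Lemma 2 with $q=1-\theta_1$. For $W\le0$, transmitting is always optimal by (6). ∎

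### C. Indexability

**Definition 1.** The *passive set* $\mathcal P(W)$ is the set of states in $\mathcal S$ at which idling is optimal. The sub-problem is *indexable* if $\mathcal P(W)$ grows monotonically from $\emptyset$ to $\mathcal S$ as $W$ runs from $-\infty$ to $\infty$.

**Theorem 2.** *Under (1), the sub-problem (2) is indexable. Specifically:*

*(a) $\mathcal P(W)=\emptyset$ for $W\le0$;*

*(b) $\mathcal P(W)\subseteq\mathcal P(W')$ whenever $W<W'$;*

*(c) each state belongs to $\mathcal P(W)$ for all sufficiently large $W$.*

*The same holds if states at which both actions are optimal are left out of $\mathcal P(W)$.*

*Proof:* The main point is (b). We take (7) at the charge $W'$ and subtract $\kappa$ times (7) at the charge $W$, choosing $\kappa>0$ so that the terms $av_{\delta+1}$ cancel. Induction on the age shows that the remainder is nonnegative. The details are in Section V-B. ∎

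Hence every state has a finite Whittle's index, namely $\inf\{W:(\delta,q)\in\mathcal P(W)\}$. The difference $\Delta_\delta(q)$ is negative for charges below the index and nonnegative for charges above it.

**Remark.** The function $h$ is also the one produced by the vanishing-discount approach of [1], although we do not use this fact. Let $W\ge0$, let $V_\mu$ be the $\mu$-discounted value function, and put $g_\mu=(1-\mu)V_\mu(1,a)$. Comparison with always transmitting bounds $g_\mu$ uniformly in $\mu$. The difference $V_\mu(\delta,q)-V_\mu(1,a)$ is the infimum over action sequences of $\mathbb E_q\sum_{i<\tau}\mu^i(\delta+i-g_\mu+Wu_i)$, so it lies in $[-C,C\delta]$ uniformly in $\mu$. Every limit point as $\mu\to1$ on the countable state space of [1] solves (4). It therefore equals $h$, by the proof of Proposition 1(c).

## V. Technical Proofs of Main Results

### A. Proof of Proposition 1

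The $i$-th summand in (3) is at least $x+i-|W|$, so $H(x,\cdot)$ is bounded below. Always transmitting gives $H(x,q)\le C(1+|x|)$.

The cost of a fixed schedule is affine in $q$, nondecreasing in $W$, and affine in $x$ with slope $\mathbb E_q[\tau]\ge1$. Therefore $H$ is concave in $q$ and nondecreasing in $W$. It is also concave, hence continuous, in $x$, and $H(x+y,q)\ge H(x,q)+y$ for $y\ge0$. These facts give the claims about $g$ and all of (a) except (4). Equation (4) follows because a schedule consists of an arbitrary first action followed by an arbitrary schedule.

For (b), write $s(t)$ for the state in slot $t$. Summing (4) under any policy gives
$$\mathbb E\sum_{t=1}^n\big(\delta(t)+Wu(t)\big)\ \ge\ ng+h(s(1))-\mathbb E\,h(s(n+1)),$$
with equality for minimizing actions. Since $h\ge-C$, minimizing actions have average cost at most $g$. Under any policy of finite average cost, $\mathbb E\,\delta(n+1)$ is bounded along a subsequence. Since $h_\delta\le C\delta$, such a policy has average cost at least $g$.

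For (c), let $(\tilde g,\tilde h)$ be another such solution. The preceding paragraph applies to it, so $\tilde g=g$. Start from $(\delta,q)$ and follow minimizing actions for $h$ until the first success. Then
$$h_\delta(q)=\mathbb E\sum_{i<\min\{\tau,n\}}(c_{\delta+i}+Wu_i)+\mathbb E\big[h(s(n+1))\,\mathbf 1_{\{\tau>n\}}\big],$$
and $\tilde h$ satisfies the same relation with "$\le$".

The sum grows quadratically in $\min\{\tau,n\}$ and $h\ge-C$, so $\mathbb E[\tau^2]<\infty$. Thus $n\Pr[\tau>n]\to0$, and the last term tends to zero for both $h$ and $\tilde h$. It follows that these actions have cost $h_\delta(q)$, that they form a schedule if $0<q<1$, and that $\tilde h\le h$. Exchanging the two solutions gives $\tilde h=h$. ∎

### B. Proof of Theorem 2

Part (a) is immediate from (6).

For (c), let $W>0$ and take a schedule that attains $h_1(a)=0$. It satisfies $\mathbb E[\tau^2]/2\le g\,\mathbb E[\tau]$, so $\mathbb E[\tau]\le2g$. Using the same schedule from $(\delta+1,a)$ gives $h_{\delta+1}(a)\le2g\delta$.

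Next, transmitting once every $n$ slots has a finite average AoI $C_n$, because each attempt succeeds with conditional probability at least $1-\beta$. Hence $g\le C_n+W/n$ for every $n$, and so $g/W\to0$ as $W\to\infty$. For fixed $\delta$ and large $W$, we obtain $\Delta_\delta(0)\ge W-2g\delta>0$. By Theorem 1, $\Delta_\delta>0$ on all of $[0,1]$.

It remains to prove (b) for $0<W<W'$. Primes denote quantities at the charge $W'$. We prove the following claim by downward induction on $d$.

**Claim.** *For each age $d$, either $\Delta'_d>0$ on $(0,1]$, or there is $\kappa>0$ such that $\Delta'_d\ge\kappa\Delta_d$ on $[0,1]$.*

In both cases, using continuity in the first, we get
$$\Delta_d(q)\ge0\ \Longrightarrow\ \Delta'_d(q)\ge0\qquad(0\le q\le1). \tag{11}$$
The same implication holds with strict inequalities when $q>0$. So the Claim gives (b) under either convention for ties.

**Step 1: Large ages.** Let $d$ be large for $W'$. At both charges, always transmitting is optimal from $(d+1,q)$ for $q\in[a,\beta]$, up to the next success. By Proposition 1(c), $h_{d+1}$ and $h'_{d+1}$ are affine on $[a,\beta]$. The first inequality in (6) is therefore an equality at both charges.

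Moreover, $h'_{d+1}(a)-h_{d+1}(a)=(W'-W-g'+g)\,\mathbb E_a[\tau]$ does not depend on $d$, while $h_{d+1}(a)\ge d$. For all sufficiently large $d$, we thus have $h'_{d+1}(a)\le (W'/W)\,h_{d+1}(a)$. The Claim then holds with $\kappa=W'/W$.

**Step 2: The rescaled difference.** Now fix $d$ and assume the Claim, and hence (11), at all ages above $d$. We may suppose that $\Delta'_d(q)\le0$ for some $q>0$. Lemma 2 then gives
$$v'_{d+1}>0,\qquad \Delta'_{d+1}(0)<0,\qquad R'_\delta\text{ is nondecreasing for all }\delta>d. \tag{12}$$

For a scale factor $\kappa$ and any quantity $X$ that depends on the charge, write
$$\hat X=X'-\kappa X .$$
The identities (7)–(9) are linear, so they hold for the hatted quantities. By (5), $\hat R_\delta(1)=\hat W$. Also,
$$a\hat r_\delta=(1-\kappa)\big((1-\rho)\delta-\rho\big)+(1-\rho)(\kappa g-g').$$
Thus $\hat r_\delta$ is nondecreasing in $\delta$ if $\kappa\le1$, and nonincreasing in $\delta$ if $\kappa\ge1$. At $\kappa=1$ it is nonpositive, because $g\le g'$. We can therefore define
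$$\kappa^*=\max\{\kappa\in[1,W'/W]:\ \hat r_{d+1}\le0\}.$$

We will use the following *sign rule* for $\kappa>0$: if $\hat W$ and all $\hat r_j$ with $j\ge\delta$ are nonnegative, then so is $\hat v_\delta$, and likewise with "nonpositive". Indeed, $\hat c_j=a\sum_{i\ge0}\rho^i\hat r_{j+i}$ has the common sign for every $j\ge\delta$. Comparing the costs in (3) schedule by schedule shows that $\hat h_{\delta+1}(\beta)$ has it too, and hence so does $\hat v_\delta$.

**Step 3: A bound on the slopes.** We show that, for $0<\kappa\le\kappa^*$ and $\delta>d$,
$$\text{every slope of }\hat R_\delta\text{ is at least }\min\{0,\hat v_\delta\}. \tag{13}$$

Where $\Delta_\delta<0$, we have $\hat R_\delta=R'_\delta$, which is nondecreasing by (12). Where $\Delta_\delta\ge0$, we have $\hat R_\delta=\hat\Delta_\delta$ by (11) at age $\delta$. It is therefore enough to prove the bound for the slopes of $\hat\Delta_\delta$. By (7), each of these equals $\hat b_\delta$ plus $\rho$ times a slope of $\hat R_{\delta+1}$ on $[0,\beta]$. We argue by downward induction, assuming (13) at $\delta+1$.

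- Suppose that $\hat v_{\delta+1}\ge0$. Then $\hat R_{\delta+1}$ is nondecreasing, so $\hat R_{\delta+1}(\beta)\le\hat W$. By (8), $\hat b_\delta\ge0$. All slopes of $\hat\Delta_\delta$ are thus nonnegative.
- Suppose that $\hat v_{\delta+1}<0$. Then $\hat r_\delta\le0$. For $1\le\kappa\le\kappa^*$, this holds because $\hat r_\delta\le\hat r_{d+1}\le0$, as $\hat r_{d+1}$ is affine in $\kappa$. For $\kappa<1$, it holds because $\hat r_\delta>0$ would give $\hat v_{\delta+1}\ge0$ by the sign rule. By (9), every slope of $\hat\Delta_\delta$ is now at least
$$(\hat v_\delta-\rho\hat v_{\delta+1}-\hat r_\delta)+\rho\hat v_{\delta+1}\ \ge\ \hat v_\delta .$$

When $\delta$ is large for $W'$, neither case needs the induction hypothesis, since $\hat R_{\delta+1}=0$ on $[0,\beta]$ and $\hat W\ge0$. This starts the induction and proves (13).

**Step 4: At $\kappa=\kappa^*$, we have $\hat v_{d+1}\le0$.** If $\kappa^*=W'/W$, then $\hat W=0$ and $\hat r_j\le0$ for all $j>d$, so the sign rule applies.

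Otherwise $\hat W>0$, and $\hat r_{d+1}=0$ by the maximality of $\kappa^*$. Hence $\hat r_\delta\ge0$ for all $\delta\le d$. Define
$$f_\delta(q)=h_\delta(q)+\Big(\frac qa-1\Big)c_\delta=q\,v_\delta+W-R_\delta(q),$$
where the second equality is (10). Since $T(q)/a-1=\rho q/a$ and $\beta/a-1=\rho/a$, equation (4) becomes
$$f_\delta(q)=q\,r_\delta+\min\{f_{\delta+1}(T(q)),\ W+q f_{\delta+1}(\beta)\}.$$
In other words, this change of potential replaces the age cost by a cost $r_\delta$ that is paid only in BAD slots. Using at both charges an action that is optimal at $W'$, we obtain
$$\hat f_\delta(q)\ \ge\ q\,\hat r_\delta+\min\{\hat f_{\delta+1}(T(q)),\ \hat W+q\hat f_{\delta+1}(\beta)\}. \tag{14}$$

Suppose that $\hat v_{d+1}>0$. By (13), $\hat R_{d+1}\le\hat R_{d+1}(1)=\hat W$, so $\hat f_{d+1}>0$ on $(0,1]$. Inequality (14) passes this positivity down to the ages $d,d-1,\dots,1$. But $\hat f_1(a)=\hat h_1(a)=0$, which is a contradiction.

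**Step 5: Choice of the scale factor.** The quantity $\hat v_{d+1}$ is affine in $\kappa$. It is positive at $\kappa=0$ by (12) and nonpositive at $\kappa^*$ by Step 4. Choose $\kappa\in(0,\kappa^*]$ with $\hat v_{d+1}=0$. By (13), $\hat R_{d+1}$ is then nondecreasing.

By (12), $\Delta'_{d+1}(0)<0$, so (11) at age $d+1$ gives $\Delta_{d+1}(0)<0$. Hence $\hat R_{d+1}(0)=0$, and therefore $0\le\hat R_{d+1}\le\hat W$ on $[0,1]$. Now (7) and (8) give, for every $q\in[0,1]$,
$$\Delta'_d(q)-\kappa\Delta_d(q)=q\big(\hat W-\hat R_{d+1}(\beta)\big)+\hat R_{d+1}(T(q))\ \ge\ 0 .$$
This proves the Claim at age $d$ and completes the proof. ∎

## VI. Conclusion

We have proved that the average cost AoI sub-problem over a partially observed, positively correlated Gilbert–Elliott channel is indexable for all the parameters allowed in [1]. A first-passage formula supplies the optimality equation, and the identity (7) yields both the threshold structure and the monotonicity of the passive set. The proof uses $\rho\ge0$ and the linearity of the age cost. Negatively correlated channels and nonlinear age costs are left for future work.
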